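# WHY DOES ONE NOISE LEVEL DETERMINE A SHARED DENOISING FRAME?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper shows that the Jacobian of a Gaussian Bayes denoiser is diagonal in a fixed orthonormal frame, at all inputs and a single noise level, exactly when the clean law has independent components in that frame. Its proof separates tangent from normal directions and deconvolves each block using characteristic functions. We give a shorter, self-contained proof that uses no Fourier or Laplace transform. Expanding one square shows that independence at a given noise variance forces independence at half that variance, and repeated halving reaches the clean law. The rank-deficient case reduces to the fact that a variable with zero variance is constant. The argument covers every rank and every clean law.

## 1 INTRODUCTION

A diffusion model denoises at many noise levels. Anonymous (2026, Theorem 3.1) showed that the Bayes denoiser at any one of them decides whether all of them act coordinatewise in a given frame. We ask: *how little is needed to prove this?*

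The setting is the channel $Y_t=X+tG$, where $t>0$ and $G\sim\mathcal N(0,I_n)$ is independent of $X$. A diagonal denoiser Jacobian makes the coordinates of $Y_t$ independent, by a classical calculation. The substance of the theorem is the passage from $Y_t$ back to $X$. Write $\gamma_t$ for the density of $\mathcal N(0,t^2I)$, and let $\sigma$ be the law of $X$ minus the product of its marginals. Then

$$\int(\gamma_{t/\sqrt2}*\sigma)^2\,dy=\int(\gamma_t*\sigma)\,d\sigma. \tag{1}$$

If $Y_t$ has independent coordinates, the right side vanishes. The left side then says that $Y_{t/\sqrt2}$ has independent coordinates. Iterating removes the noise.

**Contributions.** The theorem is due to Anonymous (2026), which we call the source paper. Its proof is the only earlier one we know. We simplify it in two ways.

1. **Halving replaces Fourier deconvolution.** Identity (1) takes the place of characteristic functions and their uniqueness theorem. The whole proof needs only calculus and basic measure theory.
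2. **One argument covers all ranks.** We prove independence for all $n$ coordinates together and read the affine support from a vanishing variance. The separate analysis of the normal block disappears.

Section 3 states the result, and Appendix A contains the entire proof.

## 2 Related Work

**Gaussian denoising and factorization.** The posterior mean is related to the score by Tweedie's identity (Efron, 2011), and its Jacobian to the posterior covariance by the identity of Hatsell & Nolte (1971). Dytso et al. (2021) treat both identities and also prove that the posterior mean determines the prior. That a positive density with diagonal log-Hessian factorizes is the criterion of Lin (1997) and Theis (2004). We share this step with the source paper and differ in how the clean law and its support are recovered.

**Quadratic measures of dependence.** Identity (1) is known. It equates the squared $L^2$ distance between smoothed laws (Anderson et al., 1994) with a squared maximum mean discrepancy (Gretton et al., 2012). For a joint law and the product of its marginals, this quantity is, up to normalization, the quadratic dependence studied by Achard (2006) and the dHSIC of Pfister et al. (2018). Those two papers conclude independence from a nonvanishing Fourier transform or from a kernel known to be characteristic. We obtain the conclusion by iterating the identity itself.

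**Backward uniqueness.** The iteration is borrowed from a folklore argument that a self-adjoint semigroup is injective: if $T_su=0$, then $\|T_{s/2}u\|^2=\langle T_su,u\rangle=0$. It is closely related to the log-convexity proof of backward uniqueness for the heat equation (Evans, 2010, Section 2.3.4). We claim no novelty for this device. Our contribution is the resulting proof of the denoising theorem.

## 3 Halving the Noise Recovers Clean Independence

Let $X\in\mathbb R^n$ have an arbitrary law $P$, with marginals $P_1,\dots,P_n$. The density of $Y_t$ is $p_t(y)=(\gamma_t*P)(y)=\int\gamma_t(y-x)\,P(dx)$. Bayes' rule defines the denoiser $f_t^\star(y)=\mathbb E[X\mid Y_t=y]$ at every input:

$$f_t^\star(y)=\int x\,w_{t,y}(x)\,P(dx),\qquad w_{t,y}(x):=\frac{\gamma_t(y-x)}{p_t(y)}>0. \tag{2}$$

Its Jacobian has two classical expressions, both derived in Appendix A.1:

$$Df_t^\star(y)=I_n+t^2\nabla^2\log p_t(y)=t^{-2}\operatorname{Cov}(X\mid Y_t=y). \tag{3}$$

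**Frames.** Let $U\in\mathbb R^{n\times k}$ have orthonormal columns, and let $\mathcal A_U$ be the set of matrices $UDU^\top$ with $D$ diagonal.

**Theorem 3.1** (One-noise characterization; Anonymous, 2026)**.** *For any such $U$ and any $t_0>0$, each of these conditions implies the other:*

- *(i) there are a vector $b\perp\operatorname{range}(U)$ and a random vector $\Psi\in\mathbb R^k$ with mutually independent coordinates such that $X=b+U\Psi$ almost surely;*
- *(ii) $Df_{t_0}^\star(y)\in\mathcal A_U$ for all $y\in\mathbb R^n$.*

*When they hold, the denoiser at every level $t>0$, including $t_0$, is*

$$f_t^\star(y)=b+Um_t(U^\top y),\qquad [m_t(z)]_i=\mathbb E[\Psi_i\mid\Psi_i+t\varepsilon=z_i], \tag{4}$$

*where $\varepsilon\sim\mathcal N(0,1)$ is independent of $\Psi$.*

This statement includes Corollary 3.2 of the source paper. It omits that paper's standing assumption of a finite second moment, which is not needed.

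After a rotation, the columns of $U$ are the first $k$ coordinate vectors. Under (i), the integral in (2) factorizes, which gives (4) and (ii).

Under (ii), we use each expression in (3) once. The last $n-k$ diagonal entries vanish, so the corresponding coordinates of $X$ have zero posterior variance and are constant. The off-diagonal entries vanish, so $p_{t_0}$ is a product. Hence $P$ and the product of its marginals have the same smoothing, and the following lemma finishes the proof.

**Lemma 3.2** (Halving the noise)**.** *Let $P,Q$ be probability measures on $\mathbb R^n$. Then $\sigma=P-Q$ satisfies (1) for every $t>0$. Consequently, if $\gamma_{t_0}*P=\gamma_{t_0}*Q$ for one $t_0>0$, then $P=Q$.*

The lemma is proved in Appendix A.2 and the theorem in Appendix A.3.

**Direct transport between noise levels.** The source paper reaches other noise levels by first identifying the clean law. Here diagonality passes directly from level $t$ to level $t/\sqrt2$, and the clean law appears as the limit.

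## 4 Why the Proof Is Simpler

**Steps removed.** The table compares the two proofs of (ii)⇒(i).

| Task | Source paper, Appendix A.1 | This proof |
|---|---|---|
| Separate the denoiser | Prove constancy along normal fibers, constancy of the normal output, and separation of the tangent outputs | Not needed |
| Factor the noisy density | Integrate tangent and normal scores, identifying a Gaussian normal factor | Treat all coordinates alike |
| Find the affine support | First Fourier deconvolution | A variance is zero |
| Prove clean independence | Second Fourier deconvolution | Iterate (1) |
| Results quoted | Tweedie's identity and uniqueness of characteristic functions | Neither |

**The step that cannot be removed.** Any proof must establish or quote some form of injectivity of Gaussian smoothing, because the theorem implies it. Indeed, suppose two laws $\mu_0,\mu_1$ on $\mathbb R$ have the same smoothing at level $t_0$, and take $P=\frac12(\mu_0\otimes\delta_0+\mu_1\otimes\delta_1)$. Then $p_{t_0}$ is a product, so (ii) holds with $U=I_2$ by (3). The theorem makes $X_1$ independent of $X_2$, which means $\mu_0=\mu_1$.

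The source paper obtains injectivity from the uniqueness theorem for characteristic functions. A standard proof of that theorem computes the Fourier transform of the Gaussian, applies Fubini's theorem, and sends a Gaussian smoothing to zero (see Forré, 2026, Appendix A.1). Lemma 3.2 uses only the last two of these steps and the completion of a square. A reader who prefers to take injectivity as known can skip the lemma, and the savings in the first three rows of the table remain.

## 5 Discussion and Conclusion

The one-noise characterization follows from the two expressions for the Bayes Jacobian and the expansion of one square. A single halving is also quantitative: (1) gives $\|\gamma_{t/\sqrt2}*\sigma\|_2^2\le2\|\gamma_t*\sigma\|_\infty$ for every clean law. Reaching zero noise takes infinitely many halvings, so this bound is consistent with the instability shown in Proposition 4.2 of the source paper. We do not address that paper's regret identity or its finite-sample bounds.

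## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

## A Complete Proof of the Characterization

### A.1 Proof of equation (3)

*Proof.* For $y$ in a bounded set, the functions $\gamma_t(y-x)$ and $x\gamma_t(y-x)$, and each of their $y$-derivatives, are bounded uniformly in $x$. We may therefore differentiate under the integral for any $P$. Write $f=f_t^\star$. From $t^2\nabla_y\gamma_t(y-x)=(x-y)\gamma_t(y-x)$ we get, in turn,

$$t^2\nabla\log p_t(y)=f(y)-y,\qquad t^2\nabla_yw_{t,y}(x)=(x-f(y))\,w_{t,y}(x).$$

Differentiating the first relation gives the first equality in (3). Inserting the second into the derivative of (2) gives

$$t^2Df(y)=\int x\,(x-f(y))^\top w_{t,y}(x)\,P(dx),$$

which is the covariance of the posterior law $w_{t,y}\,dP$. □

### A.2 Proof of Lemma 3.2

*Proof.* Completing the square in $y$ gives

$$\int\gamma_{t/\sqrt2}(y-x)\,\gamma_{t/\sqrt2}(y-x')\,dy=\gamma_t(x-x').$$

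Integrating against $\sigma(dx)\,\sigma(dx')$ yields (1). Fubini's theorem applies because $\gamma_t$ is bounded and $|\sigma|$ is finite.

By (1), if $\gamma_t*\sigma$ vanishes everywhere, then so does the continuous function $\gamma_{t/\sqrt2}*\sigma$. By induction, $\gamma_{t_\ell}*P=\gamma_{t_\ell}*Q$ for all $t_\ell=2^{-\ell/2}t_0$. Thus, for every bounded continuous $h$,

$$\int\mathbb E\,h(x+t_\ell G)\,P(dx)=\int\mathbb E\,h(x+t_\ell G)\,Q(dx).$$

As $\ell\to\infty$, bounded convergence gives $\int h\,dP=\int h\,dQ$. Hence $P=Q$. □

### A.3 Proof of Theorem 3.1

*Proof.* Let $R$ be an orthogonal matrix whose first $k$ columns form $U$. Since $\gamma_t$ is rotation invariant, $R^\top X$ has denoiser $R^\top f_t^\star(Ry)$, with Jacobian $R^\top Df_t^\star(Ry)R$. We may therefore assume $U=[e_1\ \cdots\ e_k]$. Because constants are independent of everything, the two conditions become:

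- (i) $X_1,\dots,X_n$ are independent, and $X_j$ is almost surely a constant $b_j$ for $j>k$;
- (ii) every $Df_{t_0}^\star(y)$ is diagonal, and its $(j,j)$ entry is zero for $j>k$.

**(i)⇒(ii).** Both $P$ and $\gamma_t$ are products. In the $j$th coordinate of (2), all factors but the $j$th cancel. For every $t>0$ this leaves

$$[f_t^\star(y)]_j=\frac{\int s\,e^{-(y_j-s)^2/(2t^2)}\,P_j(ds)}{\int e^{-(y_j-s)^2/(2t^2)}\,P_j(ds)}.$$

This is the scalar posterior mean of $X_j$. It depends only on $y_j$, and it equals $b_j$ when $j>k$. Both (4) and (ii) follow.

**(ii)⇒(i).** Let $j>k$. By (3), $X_j$ has zero variance under the posterior $w_{t_0,0}\,dP$, so it is almost surely constant under that law. Since $w_{t_0,0}>0$, it is also almost surely constant under $P$.

By (3) again, the mixed partial derivatives of $\log p_{t_0}$ vanish on $\mathbb R^n$. Each $\partial_j\log p_{t_0}$ thus depends only on $y_j$, so $\log p_{t_0}$ is a sum of one-variable functions. The probability density $p_{t_0}$ is therefore the product of its marginals. Its $j$th marginal is the one-dimensional Gaussian smoothing of $P_j$, so

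$$\gamma_{t_0}*P=\gamma_{t_0}*(P_1\otimes\cdots\otimes P_n).$$

Both sides are continuous, so the equality holds everywhere. Lemma 3.2 gives $P=P_1\otimes\cdots\otimes P_n$, which completes (i). □
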